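# The worst-case loss of rational decision rules in two-stage robust and disjoint bilinear optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when the recourse of a two-stage robust problem is restricted to rules of a given degree. We consider convex problems with fixed recourse and rational rules with numerators of degree $2k$ and a common denominator of degree $2k-2$. For $k=1$ these are the quadratic rules. The loss is the factor by which the uncertainty set must be shrunk for such rules to match unrestricted recourse. We show that among centrally symmetric convex bodies, ellipsoids are the worst case up to one dimension. The loss of an ellipsoid in $\mathbb R^n$ is exactly the reciprocal $\kappa(n,k)$ of the largest zero of a Gegenbauer polynomial, and no symmetric body in $\mathbb R^n$ loses more than $\kappa(n+1,k)$. The worst-case loss is therefore of order $\sqrt{n/k}$ for $k\le n$ and equals $1+\Theta(n^2/k^2)$ for $k\ge n$. For quadratic rules it is exactly $\sqrt n$, whereas affine rules can lose a factor $n$. Without any symmetry, the same constants determine, up to one dimension, the worst-case relative error of the adjustable robust bounds for bilinear problems over a compact set and a polytope. The results concern the quality of the rules when the robust constraints are enforced exactly.

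**Keywords** Adjustable robust optimization · Decision rules · Bilinear optimization · Orthogonal polynomials · John's theorem

## 1 Introduction and outline

Bomze and Gabl (2021) observed in experiments that quadratic decision rules often give better bounds for bilinear problems than affine ones. This text asks how large the improvement is in the worst case, and what further degrees can achieve. We first describe the two problem classes and the earlier work.

### 1.1 Adjustable robust optimization and decision rules

A two-stage robust linear problem with fixed recourse has the form

$$\inf_{\boldsymbol\xi,\ \mathbf y(\cdot)}\left\{\mathbf c^T\boldsymbol\xi:\ \mathsf A(\mathbf u)\boldsymbol\xi+\mathsf B\,\mathbf y(\mathbf u)\ge \mathbf b(\mathbf u)\ \ \forall\, \mathbf u\in\mathcal U\right\},\tag{1}$$

where $\mathsf A(\cdot)$ and $\mathbf b(\cdot)$ are affine and $\mathcal U\subseteq\mathbb R^n$ is a convex body. Recourse costs are included through an epigraph variable in $\boldsymbol\xi$.

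Once $\boldsymbol\xi$ is fixed, the constraints read $(\mathbf u,\mathbf y(\mathbf u))\in\mathcal Z$ for a convex set $\mathcal Z$. We allow any convex $\mathcal Z$ and any number of recourse variables. A rule $\mathbf y(\cdot)$ is *feasible for $\mathcal Z$ over $\mathcal U$* if $(\mathbf u,\mathbf y(\mathbf u))\in\mathcal Z$ for all $\mathbf u\in\mathcal U$. If such a rule exists, we call $\mathcal Z$ *feasible over $\mathcal U$*.

Affine rules were introduced by Ben-Tal et al. (2004). Their performance is well understood for covering problems with nonnegative data (Bertsimas and Goyal 2012; Bertsimas and Bidkhori 2015), and Leclère (2026) characterizes when they are exact for all right-hand sides. Polynomial rules were proposed by Bertsimas et al. (2011), and quadratic rules were treated by copositive methods in Xu and Hanasusanto (2018). We are not aware of published worst-case guarantees that quantify the benefit of a higher degree for general uncertainty sets.

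We study the class

$$\mathcal R_k(\mathcal U):=\left\{\mathbf p/q:\ \deg \mathbf p\le 2k,\ \ \deg q\le 2k-2,\ \ q>0\text{ on }\mathcal U\right\},$$

where $\mathbf p$ is a vector of polynomials and $q$ is a single polynomial. It contains all polynomial rules of degree at most $2k$, and $\mathcal R_1$ is precisely the class of quadratic rules. For fixed $q$, multiplying the constraints of (1) by $q$ gives polynomial inequalities of degree at most $2k$ that are linear in $(\boldsymbol\xi,\mathbf p)$. The resulting problem has the same type and size as for polynomial rules of degree $2k$.

For $\mathcal U=-\mathcal U$, define the *loss* $\rho_k(\mathcal U)$ as the infimum of all $\rho\ge1$ with the following property: every convex $\mathcal Z$ that is feasible over $\mathcal U$ admits a rule in $\mathcal R_k(\mathcal U/\rho)$ that is feasible over $\mathcal U/\rho$. For $\rho>\rho_k(\mathcal U)$, the value of (1) over $\mathcal U/\rho$ with rules from $\mathcal R_k$ thus lies between the fully adjustable values over $\mathcal U/\rho$ and over $\mathcal U$.

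### 1.2 Disjoint bilinear optimization

Let $f(\mathbf x,\mathbf y)$ be affine in each argument, let $\mathcal X\subseteq\mathbb R^n$ be nonempty and compact, and let $\mathcal Y=\{\mathbf y:\ell_j(\mathbf y)\ge0,\ j\in[1:m]\}$ be a nonempty polytope. Denote the minimum and maximum of $f$ on $\mathcal X\times\mathcal Y$ by $v$ and $\bar v$. By linear programming duality, $v$ is the largest $\tau$ for which there is a function $\mathbf z:\mathcal X\to\mathbb R^m_+$ such that, for each $\mathbf x\in\mathcal X$,

$$f(\mathbf x,\mathbf y)-\sum_{j=1}^m z_j(\mathbf x)\ell_j(\mathbf y)\quad\text{is independent of }\mathbf y\text{ and at least }\tau.\tag{2}$$

This is the adjustable robust reformulation of Zhen et al. (2022), who used affine rules for $\mathbf z$. Let $v_k\le v$ be the supremum of $\tau$ in (2) over nonnegative $\mathbf z\in\mathcal R_k(\mathcal X)$. Then $v_1$ is the quadratic-rule bound of Bomze and Gabl (2021), with the constraints on $\mathcal X$ enforced exactly.

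A different hierarchy for bilinear problems is based on symmetric extensions. Its convergence was proved by Aubrun et al. (2022). Zeiss et al. (2026) bound its error at level $k$ by $O(k^{-1/2})$, with a constant that depends on the two sets.

### 1.3 Convex bodies and polynomial kernels

Two lines of work are closest to our method.

On spheres and other homogeneous spaces, squares of polynomial kernels lead to bounds in terms of extreme zeros of orthogonal polynomials. This idea is classical in coding theory (McEliece et al. 1977). It gives errors of order $n^2/k^2$ for certain semidefinite hierarchies (Navascués et al. 2009; Fang and Fawzi 2021). These arguments use a transitive symmetry group.

For arbitrary symmetric bodies, Barvinok (2003, 2014) applied John's theorem in spaces of polynomials. He approximated norms by polynomials and bodies by polytopes, within a factor of order $\sqrt{n/k}$ for $k\le n$. Latała and Nayar (2020) use a related dimension count. A decision rule requires more than an approximating polytope, because the convex weights of the vertices must be functions of low degree.

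We show that the kernel construction works without a symmetry group. It can be carried out for an arbitrary measure, and its quality depends only on the dimensions of polynomial spaces. These dimensions never grow faster than on a sphere in $\mathbb R^{n+1}$.

### Contribution

Let $\kappa(N,k)$ be the reciprocal of the largest zero of the Gegenbauer polynomial of degree $k+1$ for the sphere in $\mathbb R^N$.

- In Sect. 3 we construct signed barycentric coordinates in $\mathcal R_k$ for every compact subset of $\mathbb R^n$ (see Theorem 5).
- In Sect. 4 we prove that, for all $n\ge2$ and $k\ge1$,
$$\kappa(n,k)\ \le\ \sup_{\mathcal U=-\mathcal U\subseteq\mathbb R^n}\rho_k(\mathcal U)\ \le\ \kappa(n+1,k),\tag{3}$$
and that the left-hand side is the exact loss of an ellipsoid (see Theorems 6 and 8). In the upper bound, the denominator does not depend on the constraints.
- Also in Sect. 4, we show that for quadratic rules the supremum in (3) equals $\sqrt n$. For sets of asymmetry $\gamma$ and a suitable center of shrinking, the sharp order is $\sqrt{\gamma n}$ (see Theorem 9 and Example 1).
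- In Sect. 5 we prove $v-v_k\le\frac12(\kappa(n+1,k)-1)(\bar v-v)$ for every compact $\mathcal X\subseteq\mathbb R^n$. The constant cannot be lowered below $\frac12(\kappa(n,k)-1)$ (see Theorem 10). We also treat the convex-non-convex objective of Bomze and Gabl (2021).

For $k\ge2$ the general upper bounds use a denominator, which we obtain by a separation argument. We do not prove that it can be dropped, and we make no claim about the complexity of computing it. On ellipsoids and on orbits of compact groups no denominator is needed.

## 2 Notation and preliminaries

We write $[a:b]:=\{a,\dots,b\}$, $\|\cdot\|$ for the Euclidean norm and $\mathcal B^n$ for its unit ball. A convex body is a compact convex set with nonempty interior. For $\mathcal X\subseteq\mathbb R^n$, the space $\mathcal P_j(\mathcal X)$ consists of the restrictions to $\mathcal X$ of polynomials of degree at most $j$, with $\mathcal P_j(\mathcal X)=\{0\}$ for $j<0$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

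If $\mathcal X$ is compact, every linear functional on $\mathcal P_j(\mathcal X)$ that is nonnegative on nonnegative functions is the integral against a finitely supported measure on $\mathcal X$. This follows from Carathéodory's theorem. In particular, finite positive cubature rules of any degree exist.

For $N\ge2$, let $G_0,G_1,\dots$ be the orthogonal polynomials for the weight $(1-s^2)^{(N-3)/2}$ on $[-1,1]$, normalized by $G_j(1)=1$. Up to a constant, this weight is the density of one coordinate of a uniform point on the unit sphere of $\mathbb R^N$. We have $G_0=1$, $G_1(s)=s$ and

$$(2j+N-2)\,s\,G_j(s)=(j+N-2)\,G_{j+1}(s)+j\,G_{j-1}(s),\qquad j\ge1.\tag{4}$$

For $k\ge1$, let $t(N,k)\in(0,1)$ be the largest zero of $G_{k+1}$, and put $\kappa(N,k):=1/t(N,k)$. For example, $\kappa(N,1)=\sqrt N$. By interlacing, $G_0,\dots,G_k$ are positive at $t(N,k)$. See Szegő (1975) for these facts. The following estimates are standard.

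**Lemma 1** *For all $N\ge2$ and $k\ge1$,*
$$\kappa(N,k)-1\asymp \frac{N^2}{k^{1/2}(N+k)^{3/2}}.$$
*If $N\to\infty$ and $k/N\to\alpha\in(0,\infty)$, then $\kappa(N,k)\to(1+2\alpha)\big/\big(2\sqrt{\alpha(1+\alpha)}\big)$.*

*Proof* We have $t(2,k)=\cos\frac{\pi}{2k+2}$ and $t(4,k)=\cos\frac\pi{k+2}$, and $t(3,k)$ lies between them (Szegő 1975, Sect. 6.21). So let $N\ge5$. By (4), $t=t(N,k)$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $b_0,\dots,b_{k-1}>0$, where
$$4b_j^2=\frac{4(j+1)(j+N-2)}{(2j+N-2)(2j+N)}=1-\frac{(N-2)(N-4)}{(2j+N-2)(2j+N)}.$$
The $b_j$ increase. Using row sums and the last $l+1$ rows and columns, we get
$$2b_{k-l}\cos\tfrac{\pi}{l+2}\le t\le 2b_{k-1},\qquad l\in[1:k].$$
The choice $l=1$ gives $t\asymp\sqrt{k/(N+k)}$. The right inequality, together with $l=\lceil k/2\rceil$ when $k\ge N$, gives $1-t\asymp N^2/(N+k)^2$. The choice $l=\lfloor\sqrt k\rfloor$ gives the limit. □

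## 3 Barycentric coordinates of low degree

Fix a nonempty compact set $\mathcal X\subseteq\mathbb R^n$ and an integer $k\ge1$. A *representation* consists of

- finitely many points $\boldsymbol\theta_i\in\mathcal X$,
- functions $p_i^+,p_i^-\in\mathcal P_{2k}(\mathcal X)$ that are nonnegative on $\mathcal X$, and
- a function $q\in\mathcal P_{2k-2}(\mathcal X)$,

such that

$$\sum_i\big(p_i^+(\mathbf x)-p_i^-(\mathbf x)\big)\,\ell(\boldsymbol\theta_i)=q(\mathbf x)\,\ell(\mathbf x)\quad\text{for all }\mathbf x\in\mathcal X\text{ and all affine }\ell.\tag{5}$$

Its *mass* is the function $M:=\sum_i(p_i^++p_i^-)$. We look for a representation with $M/q$ uniformly small.

### 3.1 Representations from reproducing kernels

Let $\mu$ be a finitely supported measure on $\mathcal X$ for which $\int fg\,d\mu$ is positive definite on $\mathcal P_k(\mathcal X)$. For $j\le k$, let $S_j(\boldsymbol\theta,\mathbf x)$ be the reproducing kernel of $\mathcal P_j(\mathcal X)$, with $S_j=0$ for $j<0$. Put

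$$K_j:=S_j-S_{j-2}.$$

This is the reproducing kernel of the orthogonal complement of $\mathcal P_{j-2}(\mathcal X)$ in $\mathcal P_j(\mathcal X)$. It has degree at most $j$ in each argument.

**Lemma 2** *Let $a_0,\dots,a_k$ and $c_0,\dots,c_k$ be real numbers with $c_k=0$ and $c_j+c_{j+1}=2a_ja_{j+1}$ for $j\in[0:k-1]$. Then there is a representation in which every $p_i^\pm$ is a square and*
$$q(\mathbf x)=\sum_{j=0}^{k}c_jK_j(\mathbf x,\mathbf x),\qquad M(\mathbf x)=\sum_{j=0}^k a_j^2K_j(\mathbf x,\mathbf x).$$

*Proof* Put $A:=\sum_{j\text{ even}}a_jK_j$ and $B:=\sum_{j\text{ odd}}a_jK_j$. For the atoms $\boldsymbol\theta_i$ of $\mu$, with weights $\mu_i$, define
$$p_i^\pm(\mathbf x):=\tfrac12\mu_i\big(A(\boldsymbol\theta_i,\mathbf x)\pm B(\boldsymbol\theta_i,\mathbf x)\big)^2.$$
The degrees are as required, since $c_k=0$. Below, $\mathbf x$ is fixed and all integrals are over $\boldsymbol\theta$.

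We have $M=\int(A^2+B^2)\,d\mu$. Kernels $K_j$ with different indices of the same parity are orthogonal, and $\int K_j^2\,d\mu=K_j(\mathbf x,\mathbf x)$. This gives the formula for $M$.

Now let $\ell$ be affine. Put $T_j:=\int\ell K_jK_{j+1}\,d\mu$ for $j\in[0:k-1]$, and $T_{-1}:=0$. If $j\ge i+3$, then $\ell K_i(\cdot,\mathbf x)\in\mathcal P_{j-2}(\mathcal X)$, so that $\int\ell K_iK_j\,d\mu=0$. Hence the left-hand side of (5) equals
$$2\int\ell AB\,d\mu=\sum_{j=0}^{k-1}2a_ja_{j+1}T_j.$$
For $j\le k-1$, the function $\ell K_j(\cdot,\mathbf x)$ is reproduced by $S_{j+1}=K_{j+1}+K_{j-1}+K_{j-3}+\cdots$. Therefore
$$\ell(\mathbf x)K_j(\mathbf x,\mathbf x)=\int\ell K_jS_{j+1}\,d\mu=T_j+T_{j-1}.$$
So the right-hand side of (5) is $\sum_{j=0}^{k-1}(c_j+c_{j+1})T_j$, and the two sides agree. □

### 3.2 Counting polynomials

For a nonempty set $\mathcal F\subseteq\mathbb R^n$, put
$$g_j(\mathcal F):=\dim\mathcal P_j(\mathcal F)-\dim\mathcal P_{j-1}(\mathcal F),\qquad h_j(\mathcal F):=g_j(\mathcal F)+g_{j-1}(\mathcal F).$$
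For $\mathcal F=\mathbb R^n$ these numbers are
$$g_j^*:=\binom{n+j-1}{j},\qquad h_j^*:=g_j^*+g_{j-1}^*,\qquad g^*_{-1}:=0.$$
The number $h_j^*$ is also the dimension of the spherical harmonics of degree $j$ in $\mathbb R^{n+1}$. This is the source of the extra dimension in (3). The next lemma is a weak form of the growth theorem of Macaulay (1927).

**Lemma 3** *The ratio $h_j(\mathcal F)/h_j^*$ is nonincreasing in $j\ge0$.*

*Proof* Order the monomials by degree and then lexicographically. Call a monomial *standard* if its restriction to $\mathcal F$ is not a linear combination of smaller monomials. There are $g_j=g_j(\mathcal F)$ standard monomials of degree $j$. Multiples of a nonstandard monomial are nonstandard, so divisors of a standard monomial are standard.

For each standard monomial $\mathbf x^{\mathbf e}$ of degree $j$ and each $i\in[1:n]$, send the weight $e_i+1$ to $x_i\mathbf x^{\mathbf e}$. Each such monomial sends a total of $n+j$. Each standard monomial of degree $j+1$ receives the sum of its exponents, which is $j+1$. Thus $(j+1)g_{j+1}\le(n+j)g_j$, which says that $\varphi_j:=g_j/g_j^*$ is nonincreasing.

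Finally, $h_0(\mathcal F)/h_0^*=\varphi_0$, and for $j\ge1$ the ratio $h_j(\mathcal F)/h_j^*$ lies between $\varphi_j$ and $\varphi_{j-1}$. □

### 3.3 The choice of coefficients

Take the Gegenbauer polynomials for $N=n+1$. Put $t:=t(n+1,k)$ and $a_j:=G_j(t)$ for $j\in[0:k+1]$. Then $a_0,\dots,a_k>0$ and $a_{k+1}=0$. Set $c_k=c_{k+1}=0$, and define $c_{k-1},\dots,c_0$ so that

$$c_j+c_{j+1}=2a_ja_{j+1},\qquad j\in[0:k].\tag{6}$$

These coefficients come from the sphere. The key point is that they work at least as well for every set whose polynomial spaces grow more slowly.

**Lemma 4** *For every nonempty $\mathcal F\subseteq\mathbb R^n$,*
$$0<t\sum_{j=0}^ka_j^2\,h_j(\mathcal F)\le\sum_{j=0}^kc_j\,h_j(\mathcal F).$$

*Proof* The first inequality holds since $a_0=h_0(\mathcal F)=1$. The recurrence (4) can be written as

$$t\,h_j^*a_j=g_j^*a_{j+1}+g_{j-1}^*a_{j-1},\qquad j\in[0:k],\tag{7}$$

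where the last term is absent for $j=0$. For $j\ge1$ this reads $ta_j=\pi_ja_{j+1}+(1-\pi_j)a_{j-1}$, with $\pi_j:=g_j^*/h_j^*\ge\frac12$.

We first show that

$$a_{j+1}\le t\,a_j,\qquad j\in[0:k].\tag{8}$$

Equality holds for $j=0$. If $a_j\le a_{j-1}$, then $\pi_ja_{j+1}\le(t-1+\pi_j)a_j\le\pi_jta_j$, so (8) follows by induction. In particular, the $a_j$ decrease. Since $\pi_j\ge\frac12$, we obtain

$$2t\,a_j\le a_{j-1}+a_{j+1},\qquad j\in[1:k].\tag{9}$$

Next we show that $c_j\le a_j^2/t$ for $j\in[0:k+1]$. This is clear for $j\in\{k,k+1\}$. For $j\le k-1$, we use (6), (9) and downward induction:
$$c_j=c_{j+2}+2a_{j+1}(a_j-a_{j+2})\le\frac{a_{j+2}^2}{t}+\frac{(a_j+a_{j+2})(a_j-a_{j+2})}{t}=\frac{a_j^2}{t}.$$
Together with (8), this gives $c_j\le a_{j-1}a_j$ for $j\ge1$. Hence
$$r_j:=g_{j-1}^*(a_{j-1}a_j-c_j)\ge0,\qquad j\in[1:k+1].$$
Note that $r_{k+1}=0$, and put $r_0:=0$. By (7) and (6),
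$$(ta_j^2-c_j)h_j^*=g_{j-1}^*(a_{j-1}a_j-c_j)+g_j^*(a_ja_{j+1}-c_j)=r_j-r_{j+1}.$$
With $\omega_j:=h_j(\mathcal F)/h_j^*$, summation by parts and Lemma 3 now give
$$\sum_{j=0}^k(ta_j^2-c_j)\,h_j(\mathcal F)=\sum_{j=0}^k(r_j-r_{j+1})\,\omega_j=\sum_{j=1}^kr_j(\omega_j-\omega_{j-1})\le0.\qquad\square$$

### 3.4 From averages to a uniform bound

Lemmas 2 and 4 control $M$ by $q$ on average. We now turn this into a pointwise bound, which is the main result of this section.

**Theorem 5** *Let $\mathcal X\subseteq\mathbb R^n$ be nonempty and compact, let $k\ge1$, and let $\eta>\frac12(\kappa(n+1,k)-1)$. There are finitely many points $\boldsymbol\theta_i\in\mathcal X$ and nonnegative functions $\alpha_i,\beta_i\in\mathcal R_k(\mathcal X)$ with a common denominator such that, for all $\mathbf x\in\mathcal X$,*

$$\sum_i\alpha_i(\mathbf x)=\sum_i\beta_i(\mathbf x)=1,\qquad \mathbf x=(1+\eta)\sum_i\alpha_i(\mathbf x)\boldsymbol\theta_i-\eta\sum_i\beta_i(\mathbf x)\boldsymbol\theta_i.\tag{10}$$

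*Proof* Put $\rho:=1+2\eta$, so that $\rho>1/t$. Representations can be scaled and concatenated. Hence the functions $\rho q-M$, taken over all representations, form a convex cone $\mathcal C\subseteq\mathcal P_{2k}(\mathcal X)$. We claim that $\mathcal C$ contains a function that is strictly positive on $\mathcal X$.

Suppose not. The strictly positive functions form an open convex cone, which can then be separated from $\mathcal C$. So there is a nonzero finitely supported measure $\nu$ on $\mathcal X$ with

$$\int(\rho q-M)\,d\nu\le0\quad\text{for every representation.}\tag{11}$$

Let $\mathcal F$ be the support of $\nu$. Choose a finitely supported measure $\nu_0$ on $\mathcal X$ whose inner product is positive definite on $\mathcal P_k(\mathcal X)$. Apply Lemma 2 to $\mu=\nu+\varepsilon\nu_0$, with the coefficients of Sect. 3.3. For $\mathbf x\in\mathcal F$ we have
$$S_j(\mathbf x,\mathbf x)=\max\Big\{f(\mathbf x)^2:\ f\in\mathcal P_j(\mathcal X),\ \int f^2\,d(\nu+\varepsilon\nu_0)\le1\Big\}.$$
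As $\varepsilon\downarrow0$, this increases to the same expression with $\varepsilon=0$. The limit is the diagonal of the reproducing kernel of $\mathcal P_j(\mathcal F)$ in $L^2(\nu)$, and its integral is $\dim\mathcal P_j(\mathcal F)$. Consequently $\int K_j(\mathbf x,\mathbf x)\,d\nu\to h_j(\mathcal F)$, and
$$\int(\rho q-M)\,d\nu\ \longrightarrow\ \rho\sum_{j=0}^kc_jh_j(\mathcal F)-\sum_{j=0}^ka_j^2h_j(\mathcal F).$$
This limit is positive by Lemma 4, which contradicts (11). The claim follows.

Take a representation with $\rho q>M\ge0$ on $\mathcal X$. Then $q>0$ on $\mathcal X$. Add $\frac12(\rho q-M)$ to both $p_1^+$ and $p_1^-$. This preserves (5) and makes the mass equal to $\rho q$. With $\ell=1$ in (5), we obtain $\sum_ip_i^+=(1+\eta)q$ and $\sum_ip_i^-=\eta q$. The functions $\alpha_i:=p_i^+/((1+\eta)q)$ and $\beta_i:=p_i^-/(\eta q)$ satisfy (10). □

## 4 The loss in two-stage problems

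### 4.1 A guarantee for all degrees

**Theorem 6** *Let $\mathcal U\subseteq\mathbb R^n$ be a convex body with $-\mathcal U\subseteq\gamma\,\mathcal U$ for some $\gamma\ge1$. Let $k\ge1$ and*
$$\rho>1+\tfrac{1+\gamma}{2}\big(\kappa(n+1,k)-1\big).$$
*Every convex $\mathcal Z$ that is feasible over $\mathcal U$ admits a rule in $\mathcal R_k(\mathcal U/\rho)$ that is feasible over $\mathcal U/\rho$. The denominator can be chosen independently of $\mathcal Z$. In particular, $\rho_k(\mathcal U)\le\kappa(n+1,k)$ if $\mathcal U=-\mathcal U$.*

*Proof* Write $\rho=1+(1+\gamma)\eta$ and apply Theorem 5 to $\mathcal X=\mathcal U$. For $\mathbf u\in\mathcal U/\rho$, identity (10) at $\mathbf x=\rho\mathbf u$ gives
$$\mathbf u=\frac{1+\eta}{\rho}\sum_i\alpha_i(\rho\mathbf u)\,\boldsymbol\theta_i+\frac{\gamma\eta}{\rho}\sum_i\beta_i(\rho\mathbf u)\,(-\boldsymbol\theta_i/\gamma).$$
This is a convex combination of the fixed points $\boldsymbol\theta_i$ and $-\boldsymbol\theta_i/\gamma$ of $\mathcal U$. Choose a feasible recourse vector at each of these points, and let $\mathbf y(\mathbf u)$ be the same convex combination of those vectors. Then $\mathbf y\in\mathcal R_k(\mathcal U/\rho)$, and $(\mathbf u,\mathbf y(\mathbf u))\in\mathcal Z$ by convexity. □

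### 4.2 Ellipsoids

In the next lemma and its applications, $\boldsymbol\omega$ is uniformly distributed on the unit sphere.

**Lemma 7** *Let $N\ge2$ and $\mathbf v\in\mathbb R^N$. Let $p$ be a polynomial of degree at most $2k$ that is nonnegative on the unit sphere of $\mathbb R^N$. Then*
$$\mathbb E\big[p(\boldsymbol\omega)\,\mathbf v^T\boldsymbol\omega\big]\le t(N,k)\,\|\mathbf v\|\ \mathbb E\,p(\boldsymbol\omega).$$
*If $p$ is affine, $t(N,k)$ can be replaced by $1/N$.*

*Proof* Assume $\|\mathbf v\|=1$. The conditional expectation of $p(\boldsymbol\omega)$ given $s=\mathbf v^T\boldsymbol\omega$ is a polynomial $f(s)$ of degree at most $2k$ that is nonnegative on $[-1,1]$. Gauss quadrature at the zeros of $G_{k+1}$ has positive weights and is exact up to degree $2k+1$. Hence $\mathbb E[sf(s)]\le t(N,k)\,\mathbb Ef(s)$.

If $p$ is affine, then $f(s)=a+bs$ with $|b|\le a$, and $\mathbb E[sf(s)]=b/N\le a/N$. □

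For the lower bounds we fix $\varepsilon>0$ and finitely many vectors $\mathbf v_l$ with

$$\|\mathbf v_l\|\le1+\varepsilon,\qquad \operatorname{conv}\{\mathbf v_l\}\supseteq\mathcal B^N,\tag{12}$$

in the dimension $N$ at hand.

**Theorem 8** *If $\mathcal U\subseteq\mathbb R^n$ is an ellipsoid centered at the origin and $n\ge2$, then $\rho_k(\mathcal U)=\kappa(n,k)$. This factor is achieved by polynomial rules of degree $2k$. It cannot be improved even if $\mathcal Z$ is restricted to polyhedra. The corresponding factor for affine rules is at least $n$.*

*Proof* We may take $\mathcal U=\mathcal B^n$. Put $t=t(n,k)$.

For the lower bound, let $\mathcal Z$ be given by $\mathbf y\ge0$, $\sum_ly_l=1$ and $\sum_ly_l\mathbf v_l=\mathbf u$. By (12), it is feasible over $\mathcal U$. Let $\mathbf p/q\in\mathcal R_k$ be feasible over $\mathcal U/\rho$. At $\mathbf u=\boldsymbol\omega/\rho$ we have $p_l\ge0$, $\sum_lp_l=q$ and $\sum_lp_l\,\mathbf v_l^T\boldsymbol\omega=q/\rho$. Lemma 7 gives
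$$\mathbb Eq/\rho\le(1+\varepsilon)\,t\ \mathbb Eq,$$
so that $\rho\ge\kappa(n,k)/(1+\varepsilon)$. For affine rules the same argument gives $\rho\ge n/(1+\varepsilon)$.

For the upper bound we use the classical kernel $f(s):=C\,(G_{k+1}(s)/(s-t))^2$, with $G_{k+1}$ taken for $N=n$. The constant $C$ is chosen so that $f$ has mean one with respect to the Gegenbauer weight. By orthogonality, $(s-t)f(s)$ has mean zero.

Take a cubature rule $(\boldsymbol\theta_i,\mu_i)$ of degree $2k+1$ for the uniform distribution on the sphere, and put $p_i(\boldsymbol\omega):=\mu_if(\boldsymbol\theta_i^T\boldsymbol\omega)$. By rotational invariance, on the sphere,
$$p_i\ge0,\qquad\sum_ip_i=1,\qquad\sum_ip_i(\boldsymbol\omega)\boldsymbol\theta_i=t\,\boldsymbol\omega.$$
Replace each $p_i$ by its harmonic extension, which is a polynomial of degree at most $2k$. By the maximum principle, the three relations then hold on all of $\mathcal B^n$. If $\mathbf y_i$ is a feasible recourse vector at $\boldsymbol\theta_i$, the rule $\sum_ip_i(\mathbf u/t)\,\mathbf y_i$ is feasible over $t\,\mathcal B^n$. □

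Theorems 6 and 8 prove (3), and Lemma 1 converts it into rates. For example, if $k/n\to\alpha\in(0,\infty)$, the worst-case loss over symmetric bodies converges to $(1+2\alpha)/(2\sqrt{\alpha(1+\alpha)})$.

### 4.3 Quadratic rules

For $k=1$, the theorem of John (1948) removes the extra dimension and also gives the correct dependence on the asymmetry. We use it in the following form. If $\mathcal B^n$ is the ellipsoid of least volume containing a symmetric convex body, then there are contact points $\boldsymbol\theta_i$ and weights $\mu_i>0$ with $\sum_i\mu_i=1$ and $\sum_i\mu_i\boldsymbol\theta_i\boldsymbol\theta_i^T=\mathsf E_n/n$, where $\mathsf E_n$ is the identity matrix.

**Theorem 9** *Let $\mathcal U\subseteq\mathbb R^n$ be a convex body with $-\mathcal U\subseteq\gamma\,\mathcal U$, where $\gamma\ge1$.*

*(a) If $\gamma=1$, then $\rho_1(\mathcal U)\le\sqrt n$, with equality for ellipsoids.*

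*(b) Put $\rho=2\sqrt{(1+\gamma)n}$. There is a point $\mathbf u_0\in\mathcal U$ such that every convex $\mathcal Z$ that is feasible over $\mathcal U$ admits a quadratic rule that is feasible over $\mathbf u_0+(\mathcal U-\mathbf u_0)/\rho$.*

*Proof* Apply John's theorem to $\operatorname{conv}(\mathcal U\cup-\mathcal U)$ after a linear change of coordinates. Changing signs if necessary, we may assume $\boldsymbol\theta_i\in\mathcal U$. As in Theorem 6, it suffices to find convex weights on fixed points of $\mathcal U$ that are quadratic in $\mathbf x\in\mathcal U$ and have the required mean. Note that $\|\mathbf x\|\le1$ and that $\mathcal U$ contains the origin.

(a) Give $\pm\boldsymbol\theta_i$ the weight $\frac14\mu_i(1\pm\sqrt n\,\boldsymbol\theta_i^T\mathbf x)^2$, and give the origin the weight $\frac12(1-\|\mathbf x\|^2)$. The weights sum to one and their mean is $\mathbf x/\sqrt n$. Equality for ellipsoids follows from Theorem 8.

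(b) Put $s:=\sqrt{n/(1+\gamma)}$ and $\mathbf m:=\sum_i\mu_i\boldsymbol\theta_i\in\mathcal U$. By the Cauchy–Schwarz inequality, $|\mathbf m^T\mathbf x|\le1/\sqrt n$. Give $\boldsymbol\theta_i$ the weight $\frac14\mu_i(1+s\,\boldsymbol\theta_i^T\mathbf x)^2$, and give $-\boldsymbol\theta_i/\gamma$ the weight $\frac14\gamma\mu_i(s\,\boldsymbol\theta_i^T\mathbf x)^2$. These weights sum to
$$\tfrac14\big(1+2s\,\mathbf m^T\mathbf x+\|\mathbf x\|^2\big)\le1.$$
Give the remaining weight to the origin. The quadratic terms cancel in the mean, which equals $\mathbf m/4+\mathbf x/\rho$. So we can take $\mathbf u_0:=\mathbf m/(4-4/\rho)\in\mathcal U$. □

**Example 1** (Asymmetry is costly) For $m\ge1$ and $r\ge2$, let
$$\mathcal U:=\Big\{(s_i,\mathbf u_i)_{i\in[1:m]}\in(\mathbb R\times\mathbb R^r)^m:\ \|\mathbf u_i\|\le s_i,\ \sum_is_i\le1\Big\}.$$
Its dimension is $n=m(r+1)$. Checking the extreme points shows that its asymmetry about the point with all $s_i=1/(m+1)$ and $\mathbf u_i=0$ is at most $\gamma=2m+1$.

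Take vectors $\mathbf v_l\in\mathbb R^r$ as in (12), and impose $y_{il}\ge0$, $\sum_ly_{il}=s_i$ and $\sum_ly_{il}\mathbf v_l=\mathbf u_i$. This system is feasible over $\mathcal U$. Suppose that $\mathbf p/q\in\mathcal R_k$ is feasible after shrinking $\mathcal U$ by a factor $\rho\ge1$ towards an arbitrary point of $\mathcal U$.

Some block $(\bar s,\bar{\mathbf u})$ of that point, say block $i$, satisfies $\|\bar{\mathbf u}\|\le\bar s\le1/m$. Evaluate the rule at the shrunken image of the point whose only nonzero block is $(s_i,\mathbf u_i)=(1,\boldsymbol\omega)$. Then
$$\rho\sum_lp_{il}=q\,\big(1+(\rho-1)\bar s\big),\qquad\rho\sum_lp_{il}\,\mathbf v_l^T\boldsymbol\omega=q\,\big(1+(\rho-1)\,\bar{\mathbf u}^T\boldsymbol\omega\big).$$
Apply Lemma 7 to $q$ and to each $p_{il}$. With $t=t(r,k)$, this gives
$$1-t\,\frac{\rho-1}{m}\le(1+\varepsilon)\,t\Big(1+\frac{\rho-1}m\Big).$$
Letting $\varepsilon\to0$, we see that no factor below $1+\frac m2(\kappa(r,k)-1)$ works for all $\mathcal Z$. For $k=1$ this is of order $\sqrt{\gamma n}$, so Theorem 9(b) has the right order.

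## 5 Bounds for disjoint bilinear and convex-non-convex problems

We return to the setting of Sect. 1.2. When the error is measured relative to the range of the objective, no symmetry is needed.

**Theorem 10** *For every nonempty compact $\mathcal X\subseteq\mathbb R^n$, every nonempty polytope $\mathcal Y$, every $f$ that is affine in each argument, and every $k\ge1$,*

$$0\le v-v_k\le\tfrac12\big(\kappa(n+1,k)-1\big)(\bar v-v).\tag{13}$$

*For $n\ge2$ the constant cannot be replaced by any number below $\frac12(\kappa(n,k)-1)$, even for $\mathcal X=\mathcal B^n$. For affine rules the corresponding constant is at least $\frac12(n-1)$.*

*Proof* Take $\eta$ and the coordinates from Theorem 5, and put $\tau:=v-\eta(\bar v-v)$. Since $f$ is affine in $\mathbf x$, (10) gives

$$f(\mathbf x,\mathbf y)-\tau=(1+\eta)\sum_i\alpha_i(\mathbf x)\big[f(\boldsymbol\theta_i,\mathbf y)-v\big]+\eta\sum_i\beta_i(\mathbf x)\big[\bar v-f(\boldsymbol\theta_i,\mathbf y)\big].\tag{14}$$

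Each bracket is affine in $\mathbf y$ and nonnegative on $\mathcal Y$. By Farkas' lemma, it is a nonnegative combination of $1,\ell_1,\dots,\ell_m$. Collecting the coefficients of each $\ell_j$ gives a nonnegative $\mathbf z\in\mathcal R_k(\mathcal X)$ that satisfies (2). Letting $\eta$ decrease to $\frac12(\kappa(n+1,k)-1)$ proves (13).

For the lower bound, take $\mathcal X=\mathcal B^n$, $f=-\mathbf x^T\mathbf y$ and $\ell_l(\mathbf y)=1-\mathbf v_l^T\mathbf y$, with $\mathbf v_l$ as in (12). Then $\mathcal Y\subseteq\mathcal B^n$, so $v\ge-1$ and $\bar v-v\le2$. Condition (2) says that $\sum_lz_l(\mathbf x)\mathbf v_l=\mathbf x$ and $\sum_lz_l(\mathbf x)\le-\tau$. For $\mathbf z=\mathbf p/q$, Lemma 7 gives
$$\mathbb Eq=\sum_l\mathbb E\big[p_l\,\mathbf v_l^T\boldsymbol\omega\big]\le(1+\varepsilon)\,t(n,k)\,(-\tau)\,\mathbb Eq.$$
Hence $v-v_k\ge\kappa(n,k)/(1+\varepsilon)-1$. For affine rules, $\kappa(n,k)$ is replaced by $n$. □

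The worst-case relative error of the quadratic-rule bound thus lies between $\frac12(\sqrt n-1)$ and $\frac12(\sqrt{n+1}-1)$.

For general $k$ and fixed $\tau$, multiplying (2) by $q$ gives conditions that are linear in $(\mathbf p,q)$. So $v_k$ can be approached by bisection over conic feasibility problems for polynomials that are nonnegative on $\mathcal X$, without knowing $q$ in advance. These problems are hard in general. In the following case, which includes spheres, $\{-1,1\}^n$ and the permutation matrices, sums of squares suffice.

**Corollary 1** *Suppose that a compact group of affine maps acts transitively on $\mathcal X$. Then (13) remains true if every $z_j$ is required to be a sum of squares of polynomials of degree at most $k$, and the slack in (2) is required to agree on $\mathcal X$ with such a sum. This bound is the value of a semidefinite program with matrices of order $\dim\mathcal P_k(\mathcal X)$.*

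*Proof* In Lemma 2, let $\mu$ be a cubature rule of degree $2k$ for the invariant probability measure on $\mathcal X$. That measure has full support, so the inner product is positive definite on $\mathcal P_k(\mathcal X)$. The inner product is also invariant. Hence $K_j(\mathbf x,\mathbf x)$ is constant on $\mathcal X$ and equals $h_j(\mathcal X)$.

So $q$ and $M$ are constants, and $0<M\le\kappa(n+1,k)\,q$ by Lemma 4. The last paragraph of the proof of Theorem 5 now yields $\alpha_i$ and $\beta_i$ that are sums of squares. The claim follows from (14). □

Finally, we consider the more general objective of Bomze and Gabl (2021),
$$f(\mathbf x,\mathbf y)=g(\mathbf x,\mathbf y)+\|\mathsf G\mathbf y\|^2,\qquad g(\mathbf x,\mathbf y):=\mathbf x^T\mathsf Q_x\mathbf x+\mathbf x^T\mathsf Q_{xy}\mathbf y,$$
where $\mathsf Q_x$ may be indefinite. Up to a sign convention, their reformulation uses a second rule $\mathbf w(\cdot)$ and replaces $f$ in (2) by

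$$g(\mathbf x,\mathbf y)+\mathbf w(\mathbf x)^T\mathsf G\mathbf y-\tfrac14\|\mathbf w(\mathbf x)\|^2.\tag{15}$$

This expression is affine in $\mathbf y$ and never exceeds $f$. As before, $v$ and $\bar v$ denote the minimum and maximum of $f$.

**Corollary 2** *For this problem, rules $(\mathbf z,\mathbf w)\in\mathcal R_{4k}(\mathcal X)$ give a lower bound on $v$ whose error is at most $\frac12(\kappa(n+2,k)-1)(\bar v-v)$.*

*Proof* Apply Theorem 5 to the compact set $\{(\mathbf x,\mathbf x^T\mathsf Q_x\mathbf x):\mathbf x\in\mathcal X\}\subseteq\mathbb R^{n+1}$. We obtain points $\boldsymbol\theta_i\in\mathcal X$ and weights with numerators of degree at most $4k$ in $\mathbf x$, such that
$$g(\mathbf x,\cdot)=(1+\eta)\sum_i\alpha_i(\mathbf x)\,g(\boldsymbol\theta_i,\cdot)-\eta\sum_j\beta_j(\mathbf x)\,g(\boldsymbol\theta_j,\cdot).$$
Let $\mathbf y_i$ minimize $f(\boldsymbol\theta_i,\cdot)$ over $\mathcal Y$. Put $\mathbf w_i:=2\mathsf G\mathbf y_i$ and
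$$L_{ij}(\mathbf y):=g(\boldsymbol\theta_j,\mathbf y)+\mathbf w_i^T\mathsf G\mathbf y-\tfrac14\|\mathbf w_i\|^2.$$
On $\mathcal Y$ we have $L_{ii}\ge v$ by first-order optimality, and $L_{ij}\le f(\boldsymbol\theta_j,\cdot)\le\bar v$.

Set $\mathbf w:=\sum_i\alpha_i\mathbf w_i$ and $\tau:=v-\eta(\bar v-v)$. Then (15) minus $\tau$ equals
$$(1+\eta)\sum_i\alpha_i\,[L_{ii}-v]+\eta\sum_{i,j}\alpha_i\beta_j\,[\bar v-L_{ij}]+\tfrac14\Big(\sum_i\alpha_i\|\mathbf w_i\|^2-\|\mathbf w\|^2\Big).$$
The last term is nonnegative and independent of $\mathbf y$. Applying Farkas' lemma to the brackets gives $\mathbf z$. Over the common denominator $q^2$, both rules lie in $\mathcal R_{4k}(\mathcal X)$. It remains to let $\eta$ decrease to $\frac12(\kappa(n+2,k)-1)$. □

## 6 Conclusion

We have determined, up to one dimension, the worst-case loss of rational decision rules of every even degree. This holds for two-stage problems with fixed recourse over symmetric sets, and for the adjustable robust bounds on bilinear problems over arbitrary compact sets. The guarantees do not depend on the number of constraints, the number of recourse variables or the conditioning of the data.

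In both settings, passing from affine to quadratic rules reduces the worst case from order at least $n$ to order $\sqrt n$. No fixed degree improves this by more than a constant factor. Degree of order $n/\sqrt\varepsilon$ is necessary and sufficient for accuracy $\varepsilon\in(0,1]$.

Three questions remain open for $k\ge2$:

- Can $n+1$ be replaced by $n$ in (3)?
- Do polynomial rules, without a denominator, achieve the same order on every symmetric body?
- What is the exact dependence on the asymmetry? Theorem 6 and Example 1 leave a gap.

## References

Aubrun G, Müller-Hermes A, Plávala M (2022) Monogamy of entanglement between cones. arXiv:2206.11805

Barvinok A (2003) Approximating a norm by a polynomial. In: Geometric aspects of functional analysis. Lecture Notes in Mathematics 1807. Springer, pp 20–26

Barvinok A (2014) Thrifty approximations of convex bodies by polytopes. Int Math Res Not 2014(16):4341–4356

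Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. Math Prog 99(2):351–376

Bertsimas D, Bidkhori H (2015) On the performance of affine policies for two-stage adaptive optimization: a geometric perspective. Math Prog 153(2):577–594

Bertsimas D, Goyal V (2012) On the power and limitations of affine policies in two-stage adaptive optimization. Math Prog 134(2):491–531

Bertsimas D, Iancu DA, Parrilo PA (2011) A hierarchy of near-optimal policies for multistage adaptive optimization. IEEE Trans Autom Control 56(12):2809–2824

Bomze I, Gabl M (2021) Interplay of non-convex quadratically constrained problems with adjustable robust optimization. Math Meth Oper Res 93:115–151

Fang K, Fawzi H (2021) The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math Prog 190:331–360

John F (1948) Extremum problems with inequalities as subsidiary conditions. In: Studies and essays presented to R. Courant. Interscience, pp 187–204

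Latała R, Nayar P (2020) Hadamard products and bounds on moments of random vectors. Adv Math 375:107414

Leclère V (2026) When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389

Macaulay FS (1927) Some properties of enumeration in the theory of modular systems. Proc Lond Math Soc 26:531–555

McEliece RJ, Rodemich ER, Rumsey H, Welch LR (1977) New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. IEEE Trans Inf Theory 23(2):157–166

Navascués M, Owari M, Plenio MB (2009) Power of symmetric extensions for entanglement detection. Phys Rev A 80:052306

Szegő G (1975) Orthogonal polynomials, 4th edn. American Mathematical Society, Providence

Xu G, Hanasusanto GA (2018) Improved decision rule approximations for multi-stage robust optimization via copositive programming. arXiv:1808.06231

Zeiss JA, Koßmann G, Schwonnek R, Plávala M (2026) Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184

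Zhen J, Marandi A, de Moor D, den Hertog D, Vandenberghe L (2022) Disjoint bilinear optimization: a two-stage robust optimization perspective. INFORMS J Comput 34(5):2410–2427
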